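# Near-Optimal BRL with Polylogarithmic Dependence on the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian Reinforcement Learning (BRL) algorithm is PAC-BAMDP if it is $\epsilon$-close to the optimal Bayesian policy outside a polynomial number of steps. With $S$ states, $A$ actions and independent Dirichlet priors, the bound of Araya-López, Thomas and Buffet for BOLT is $\tilde O(SA/(\epsilon^2(1-\gamma)^4))$. We show that the factor $A$ is unnecessary. We give a polynomial-time algorithm, SOLT, with sample complexity

$$\tilde O\left(\frac{S}{\epsilon^2(1-\gamma)^4}\,\min\left\{A,\ \frac{S}{\epsilon^3(1-\gamma)^5}\right\}\right).$$

Up to logarithms this never exceeds BOLT's bound. With the other parameters fixed it is $O(\log^2A)$, whereas BOLT can make $A-1$ mistakes on a two-state problem. The actions may all have different priors and rewards. With one more factor $S$, the result holds for arbitrary independent priors.

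## 1. Introduction

An agent with a prior over its environment has a best way to balance learning against earning, the optimal Bayesian policy. A discounted Bayesian agent has time to profit from only a few experiments, so it may leave most of its actions untried. We ask whether an efficient algorithm can keep up with it while being similarly selective. Three lines of work bear on this question.

**Belief-lookahead** methods plan over future posteriors (Duff, 2002). Sparse sampling (Kearns et al., 1999) does so accurately, in time exponential in the horizon. BFS3 (Asmuth & Littman, 2011) limits the search, and its analysis then pays for learning each state-action pair.

**Optimistic** methods solve an ordinary MDP that favors poorly known pairs. They include BEB (Kolter & Ng, 2009), BOLT (Araya-López et al., 2012), POT (Kawaguchi & Araya, 2013) and BOKLE (Lee et al., 2019). To our knowledge, all published near-Bayesian bounds for polynomial-time algorithms under general Dirichlet priors are at least linear in $SA$.

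**Satisficing** methods aim at a good action that is cheap to find. They avoid dependence on the number of arms in bandits with identically distributed arms (Berry et al., 1997; Russo & Van Roy, 2022). For MDPs, Arumugam & Van Roy (2022) bound regret through a rate-distortion function. These results do not bound the number of steps at which the agent falls short of the optimal Bayesian policy.

We combine optimism with satisficing to obtain a PAC-BAMDP bound that is polylogarithmic in $A$. Two difficulties arise that bandits do not have. A good action can become useless when the values of its successor states fall. Conversely, a discovery at one state can make untried actions attractive at all the others. We control the first effect by examining actions in random order, and the second through a target value that can only increase.

Sections 2 and 3 fix the setting. Section 4 defines SOLT and proves its optimism lemma, and Section 5 proves the main theorem. Section 6 separates SOLT from BOLT and treats further priors.

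## 2. Background

### 2.1. Reinforcement Learning

The MDP has state set $\mathcal S$ and action set $\mathcal A$, of sizes $S$ and $A$. The rewards $R(s,a,s')\in[0,1]$ and the discount factor $\gamma\in(0,1)$ are known, and we put $h=1/(1-\gamma)$. The unknown model $\mu$ has one *row* $\mu_x$, a distribution on $\mathcal S$, for each pair $x=(s,a)$. At time $t$ the agent plays $x_t=(s_t,a_t)$ and receives $r_t$.

We rescale value vectors to $[0,1]^{\mathcal S}$. The backup of such a vector $v$ through a distribution $p$ is

$$Z_x(p,v)=\sum_{s'}p(s')\big[(1-\gamma)R(x,s')+\gamma v(s')\big]\in[0,1],$$

and $Z_x(v)$ abbreviates $Z_x(\mu_x,v)$. A backup is nondecreasing in $v$ and $\gamma$-Lipschitz in the supremum norm.

### 2.2. Model-based Bayesian RL

The model is drawn from a known prior $b_0$. Let $\mathcal F_t$ contain everything the algorithm has observed or drawn by the time it selects $a_t$, and write $E_t=E[\,\cdot\mid\mathcal F_t]$. The law of $\mu$ given $\mathcal F_t$ is the posterior $b_t$.

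The Bayesian value of a possibly history-dependent policy $\pi$ is $\mathbb V^\pi(s,b)=E_{\mu\sim b}[V^\pi_\mu(s)]$, where $V^\pi_\mu$ is the expected discounted return in $\mu$. Its supremum over policies is $\mathbb V^*(s,b)$.

### 2.3. Independent and Flat Priors

A prior is *independent* if its rows are independent. Its posteriors are then independent too, and a row that has never been played keeps its prior law.

In a Flat-Dirichlet-Multinomial (FDM) prior, each row is Dirichlet with an arbitrary positive count vector $\theta_x$. An observation adds one to the corresponding count. We write $n_x=\|\theta_x\|_1$ for the current mass and $\hat\mu_x=\theta_x/n_x$ for the current mean. Priors are FDM until Section 6.2.

For a fixed $v$ and $u>0$, the current belief satisfies

$$\Pr\big(|Z_x(v)-Z_x(\hat\mu_x,v)|>u\big)\le 2e^{-2n_xu^2}.\tag{1}$$

Indeed, the posterior means of $Z_x(v)$ after $k=0,1,\dots$ further observations of $x$ form a martingale converging to $Z_x(v)$. Its $k$-th increment lies in a predictable interval of length $1/(n_x+k)$. Since $\sum_{k\ge1}(n_x+k)^{-2}\le1/n_x$, the Azuma–Hoeffding inequality gives (1).

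## 3. PAC Algorithms

### 3.1. PAC-MDP Analysis

PAC-MDP analysis compares the agent with the optimal policy of the true model. Its worst-case sample complexity is at least linear in $SA$ (Strehl et al., 2009), since any untried action could be the only good one. Our result therefore cannot be derived from a worst-case PAC-MDP bound.

### 3.2. PAC-BAMDP Analysis

The following criterion is due to Kolter & Ng (2009), and its name to Araya-López et al. (2012).

**Definition 3.1.** *Let $\mathbf A_t$ be an algorithm's policy at time $t$. Time $t$ is a* mistake *if*

$$\mathbb V^{\mathbf A_t}(s_t,b_t)<\mathbb V^*(s_t,b_t)-\epsilon.$$

*The algorithm is PAC-BAMDP if, with probability at least $1-\delta$, it makes polynomially many mistakes over its infinite run.*

One may read $\mathbf A_t$ as the algorithm's entire future behavior or as the stationary policy it holds at time $t$. Our results hold under both readings. Probabilities are over $\mu\sim b_0$, the transitions and the algorithm's draws. The benchmark always uses the full posterior.

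The optimal Bayesian policy makes no mistakes, so the criterion is of interest only for efficient algorithms. We count arithmetic operations and random draws, including draws from a posterior row, as unit steps.

## 4. Optimistic BRL Algorithms

BOLT performs $H$ steps of value iteration in an MDP whose actions are pairs $(a,\sigma)\in\mathcal A\times\mathcal S$. The transition probabilities are

$$\frac{\theta_{s,a}(s')+\eta\mathbf 1\{s'=\sigma\}}{n_{s,a}+\eta}.$$

For $\eta=H=\tilde O(h)$, Theorem 5.1 of Araya-López et al. (2012) bounds its mistakes by

$$\tilde O\left(\frac{SAH^2}{\epsilon^2(1-\gamma)^2}\right)=\tilde O\left(\frac{SA}{\epsilon^2(1-\gamma)^4}\right).\tag{2}$$

The boost $\eta$ is applied however unlikely the favorable outcome is. We will instead credit an untried action only with a value that it has a fair chance of attaining.

Assume $0<\epsilon\le h$, since otherwise there are no mistakes, and let $0<\delta<1$. Set

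$$\alpha=\frac\epsilon h,\quad M=\left\lceil\frac{24h}{\alpha}\right\rceil,\quad\kappa=\frac1M,\quad L=5\ln\frac{SAM}{\delta},\quad m=LM^2,\quad\beta=\frac{\delta\kappa}{10}.$$

Then $M=O(h^2/\epsilon)$, $\kappa h\le\alpha/24$ and $\log_2(8m)\le LM$.

### 4.1. Capped Transitions

Each backup will be capped at an upper quantile of its prior law. Quantiles serve as optimistic indices in Bayes-UCB (Kaufmann et al., 2012). Truncating a true value at its index is the device used by Kleinberg et al. (2016) to analyze the search problem of Weitzman (1979).

**Lemma 4.1** (Caps). *One can construct in polynomial time functions $q_x:[0,1]^{\mathcal S}\to[0,1]$ that are nondecreasing, $\gamma$-Lipschitz and computable in polynomial time. With probability at least $1-\delta/4$ they satisfy, for all $x$ and $v$,*

$$\Pr_{\mu\sim b_0}\big(Z_x(v)>q_x(v)\big)\le3\kappa,\qquad\Pr_{\mu\sim b_0}\big(Z_x(v)\ge q_x(v)\big)\ge\kappa.\tag{3}$$

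*Proof.* For a class of sets of VC dimension $d$, a sample of size $O(\kappa^{-2}(d\ln(d/\kappa)+\ln(1/p)))$ makes all empirical frequencies $\kappa$-accurate with probability at least $1-p$ (Vapnik & Chervonenkis, 1971). Apply this to the prior of $\mu_x$ and the closed half-spaces of $\mathbb R^S$, with $d=S+1$ and $p=\delta/(4SA)$. Open half-spaces are covered by taking complements.

Let the sample be $p^1,\dots,p^n$, with $n$ a multiple of $M$. Define $q_x(v)$ as the $(2\kappa n)$-th largest of the numbers $Z_x(p^i,v)$. Order statistics preserve monotonicity and the Lipschitz constant. The two events in (3) are half-spaces whose empirical frequencies are, respectively, at most and at least $2\kappa$. A union bound over $x$ finishes the proof. □

The caps are independent of $\mu$. From now on we condition on caps that satisfy (3).

For a set $W$ of *uncapped* pairs, define

$$Q^W_x(v)=\begin{cases}Z_x(v)&x\in W,\\ \min\{Z_x(v),q_x(v)\}&x\notin W,\end{cases}\qquad (T^Wv)(s)=\max_aQ^W_{s,a}(v).$$

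The operator $T^W$ is a monotone $\gamma$-contraction of $[0,1]^{\mathcal S}$. We call its fixed point $U^W$ the *target*. It depends on $\mu$, and for every $\mu$,

$$W\subseteq W'\ \Longrightarrow\ U^W\le U^{W'}.\tag{4}$$

Many caps may bind in the true model. The next lemma shows that no Bayesian policy is likely to find one soon enough to benefit. Its leave-one-out step is in the spirit of Agarwal et al. (2020).

**Lemma 4.2** (Optimism). *Let $b$ be an independent belief whose rows outside $W$ have their prior laws. For every state $s$,*

$$(1-\gamma)\mathbb V^*(s,b)\le E_{\mu\sim b}[U^W(s)]+3\kappa h.$$

*Proof.* Write $U=U^W$, and call $x\notin W$ *clipped* if $Z_x(U)>q_x(U)$. Let $U_x$ be the fixed point of the operator obtained from $T^W$ by replacing $Q^W_x$ with $q_x$. It does not depend on $\mu_x$.

If $x$ is clipped, then $U$ is also a fixed point of this modified contraction, so $U=U_x$. Hence clipping implies the event $B_x=\{Z_x(U_x)>q_x(U_x)\}$.

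Run any policy from $s$, and let $\tau_x$ be the first time it selects $x$, with $\gamma^\infty=0$. The trajectory up to that selection does not use $\mu_x$. Thus $(\tau_x,U_x)$ is independent of $\mu_x$, and (3) gives $\Pr(B_x\mid\tau_x,U_x)\le3\kappa$.

Let $\tau$ be the first time a clipped pair is selected. The finite $\tau_x$ are distinct, so

$$E[\gamma^\tau]\le\sum_{x\notin W}E[\gamma^{\tau_x}\mathbf 1_{B_x}]\le3\kappa\,E\sum_x\gamma^{\tau_x}\le3\kappa h.$$

For $k<\tau$ we have $Z_{x_k}(U)=Q^W_{x_k}(U)\le U(s_k)$. Given $\mu$, the process $(1-\gamma)\sum_{k<j}\gamma^kr_k+\gamma^jU(s_j)$ stopped at $\tau$ is therefore a bounded supermartingale. So the rescaled return before $\tau$ has expectation at most $E[U(s)]$. The rescaled return from $\tau$ onward is at most $\gamma^\tau$. □

### 4.2. Satisficing Optimistic Local Transitions

SOLT approaches the target from above. Within a phase its values only decrease, as in Delayed Q-learning (Strehl et al., 2009). It replans when a visit count doubles, as in Jaksch et al. (2010).

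Let $P_t$ consist of the pairs played before time $t$ together with those whose prior mass is at least $m$. The algorithm keeps a set $W\subseteq P_t$ and a vector $v$ with entries in the grid $\{0,\kappa,\dots,1\}$. It uses two procedures.

**Starting a phase.** Set $W=P_t$ and $v\equiv1$. For each state $s$ and grid level $\ell$, draw an independent uniform ordering of $\mathcal A$, called list $(s,\ell)$. At all times, $\pi(s)$ denotes the first action not yet struck from list $(s,v(s))$.

**Descent.** The pair $x=(s,\pi(s))$ *passes its test* if

$$Z_x(\hat\mu_x,v)+\sqrt{L/n_x}\ge v(s)\qquad\text{and}\qquad\big(x\in W\ \text{ or }\ q_x(v)\ge v(s)\big).\tag{5}$$

Test the states in a fixed order. At the first failure, strike the action from its list, lower $v(s)$ by $\kappa$ if that list is now empty, and begin a new sweep. Stop after a sweep in which every state passes.

At each time $t$, SOLT does the following.

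1. If $t=0$, it starts a phase. Otherwise, if $P_t\ne W$, it computes an estimate $\hat g_t$ of
$$g_t=E_{\mu\sim b_t}\big[U^{P_t}(s_t)-U^W(s_t)\big].$$
If $\hat g_t>3\alpha/16$, it starts a new phase. We call this a *restart*.
2. It runs the descent if $t$ is a *checkpoint*. Time $t$ is a checkpoint if a phase has just started, or if $x_{t-1}\notin P_0$ and the number of plays of $x_{t-1}$ is now one of $1,2,4,\dots$ and at most $2m$.
3. It plays $\pi(s_t)$ and updates the belief.

We write $W_t,v_t,\pi_t$ for the values in force at step 3.

To obtain $\hat g_t$, average over $O(\alpha^{-2}\ln((t+2)/\beta))$ models drawn from $b_t$, computing each fixed point within $\alpha/64$ by value iteration. By Hoeffding's inequality, the error exceeds $\alpha/16$ with probability at most $\beta/((t+1)(t+2))$.

No test fails at level $0$, so a phase contains at most $SAM$ strikes. Step $t$ thus takes time polynomial in $S$, $A$, $h$, $1/\epsilon$ and $\ln((t+2)/\delta)$.

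## 5. Analysis of SOLT

**Theorem 5.1** (SOLT is PAC-BAMDP). *For every FDM prior, with probability at least $1-\delta$, SOLT satisfies*

$$\mathbb V^{\mathbf A_t}(s_t,b_t)\ge\mathbb V^*(s_t,b_t)-\epsilon$$

*for all but*

$$O\left(\frac{SL\ln(2/\delta)}{\epsilon^2(1-\gamma)^4}\,\min\left\{A,\ \frac{SL\ln(M/\delta)}{\epsilon^3(1-\gamma)^5}\right\}\right)$$

*time steps. The implied constant is absolute.*
[Proof in Section 5.2]

Here $L$ and $\ln(M/\delta)$ are logarithmic factors. The first term of the minimum recovers (2), and the second depends on $A$ only through $L$.

We first show that SOLT plays few distinct pairs during its whole run. We then charge the mistakes to those pairs.

### 5.1. The Number of Pairs Played

We will use the following fact twice.

**Lemma 5.2** (Counting). *Let $I_t\in\{0,1\}$ be $\mathcal F_t$-measurable. Suppose $E_t\sum_{k\ge t}I_k\le D$ for all $t$, where $D>0$. For $0<p<1$, with probability at least $1-p$,*

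$$\sum_tI_t<\lceil2D\rceil\lceil\log_2(1/p)\rceil.$$

*Proof.* Let $\tau_j$ be the time at which the sum reaches $j\lceil2D\rceil$. Markov's inequality gives $\Pr(\tau_1<\infty)\le1/2$. It also gives $\Pr(\tau_{j+1}<\infty\mid\mathcal F_{\tau_j})\le1/2$ on $\{\tau_j<\infty\}$. Hence $\Pr(\tau_j<\infty)\le2^{-j}$. □

Fix $\mu$ and $W$. Action $a$ is *admissible* at $(s,v)$ if $Q^W_{s,a}(v)\ge v(s)$. A *chain* is a coordinatewise nonincreasing sequence of grid vectors. A triple $(s,\ell,a)$ is a *leader* of a chain if, for some $v$ in the chain with $v(s)=\ell$, action $a$ is the first admissible action in the original order of list $(s,\ell)$.

The chain that SOLT follows depends on its lists, so we bound the leaders of all chains at once. This works because the number of chains does not depend on $A$. The argument adapts the bound of Anderson & Woll (1997) on the contention of random permutations.

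**Lemma 5.3** (Few Leaders). *Fix $\mu$ and $W$. With probability at least $1-p$ over the lists, every chain has at most*

$$S(M+1)\log_2(A+1)+SM\log_2S+\log_2(1/p)$$

*leaders.*

*Proof.* Every chain is contained in one that goes from $v\equiv1$ to $v\equiv0$ in $SM$ moves, each lowering one coordinate by $\kappa$. There are at most $S^{SM}$ of these maximal chains. Fix one of them.

Consider a list $(s,\ell)$. Along the part of the chain where $v(s)=\ell$, the set of admissible actions shrinks. Number the actions, without reference to the list, so that each of these sets is an initial segment. If action number $i$ is a leader, it precedes actions $1,\dots,i-1$ in the list.

In a uniform ordering these record events are independent, with probabilities $1/i$. Their number $X$ therefore satisfies

$$E[2^X]=\prod_{i=1}^A(1+1/i)=A+1.$$

The $S(M+1)$ lists are independent. So the chain has more than $y$ leaders with probability at most $2^{-y}(A+1)^{S(M+1)}$. A union bound over maximal chains concludes. □

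Call the first play of a pair $x_t\notin P_0$ a *hit* if $Z_{x_t}(v_t)\ge q_{x_t}(v_t)$. Define

$$J=\lceil16S/\alpha\rceil\lceil\log_2(1/\beta)\rceil,$$

$$K=S(M+1)\log_2(A+1)+SM\log_2S+\log_2\frac{SA+1}{\beta},$$

$$n^*=\lceil2M(JK+\ln(1/\beta))\rceil.$$

Let $\mathcal G$ be the event that all of the following hold.

- **(G1)** Every estimate $\hat g_t$ is within $\alpha/16$ of $g_t$.
- **(G2)** In every test, $|Z_x(\hat\mu_x,v)-Z_x(v)|\le\sqrt{L/n_x}$.
- **(G3)** Fewer than $J$ restarts have $g_t>\alpha/8$.
- **(G4)** In each phase, the chain followed by $v$ has at most $K$ leaders.
- **(G5)** If at least $n^*$ distinct pairs outside $P_0$ are played, there are more than $JK$ hits.

**Lemma 5.4** (Good Event). $\Pr(\mathcal G^c)\le5\beta$.

*Proof.* We show that each condition fails with probability at most $\beta$.

*(G1).* Sum the error probabilities $\beta/((t+1)(t+2))$ over $t$.

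*(G2).* Each restart enlarges $W$, so there are at most $SA$ restarts. Each pair causes at most $1+\log_2(2m)$ doubling checkpoints. There are thus at most $1+SA\log_2(8m)\le2SALM$ checkpoints, each with at most $S(SAM+1)\le2S^2AM$ tests.

The $j$-th test occurs at a stopping time, and its pair and vector are known to the algorithm at that time. By (1), it is inaccurate with probability at most $2e^{-2L}$. The total failure probability is at most

$$8S^3A^2M^2Le^{-2L}\le8S^3A^2M^2\left(\frac{\delta}{SAM}\right)^5\le\beta.$$

*(G3).* Let $I_k$ indicate a restart at time $k$ with $g_k>\alpha/8$. At a restart put $\Delta_k=U^{W_k}(s_k)-U^{W_{k-1}}(s_k)$, so that $E_k\Delta_k=g_k$. By (4), each coordinate of $U^{W_k}$ is nondecreasing in $k$ and lies in $[0,1]$. Hence $\sum_kI_k\Delta_k\le S$, and

$$E_t\sum_{k\ge t}I_k\le\frac8\alpha E_t\sum_{k\ge t}I_kg_k=\frac8\alpha E_t\sum_{k\ge t}I_k\Delta_k\le\frac{8S}\alpha.$$

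Apply Lemma 5.2 with $p=\beta$.

*(G4).* The lists of a phase are drawn independently of $\mu$ and of that phase's $W$. Apply Lemma 5.3 with $p=\beta/(SA+1)$ to each of the at most $SA+1$ phases.

*(G5).* Let $t_j$ be the time at which the $j$-th distinct pair outside $P_0$ is first played. Put $Y_j=1$ if that play is a hit or $t_j=\infty$, and $Y_j=0$ otherwise.

Condition on $\mathcal F_{t_j}$ and on the rows of the previous $j-1$ such pairs. This determines $Y_1,\dots,Y_{j-1}$. If $t_j<\infty$, it also determines $v_{t_j}$, while the new row still has its prior law by independence. By (3), $Y_j=1$ with conditional probability at least $\kappa$. Therefore

$$\Pr\Big(\sum_{j\le n^*}Y_j\le JK\Big)\le2^{JK}E\big[2^{-\sum_{j\le n^*}Y_j}\big]\le2^{JK}e^{-\kappa n^*/2}\le\beta.\qquad\square$$

**Lemma 5.5** (Few Pairs). *On $\mathcal G$, we have $U^{W_t}\le v_t+\kappa h$ for all $t$. Moreover, the number of distinct pairs outside $P_0$ ever played is at most*

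$$N^*=\min\{SA-|P_0|,\ n^*\}.$$

*Proof.* By (G2) and (5), an action is inadmissible when it is struck. It remains so as long as the phase and the level of its state are unchanged, since $v$ only decreases.

We claim that $v\ge T^Wv-\kappa$ throughout a phase. This holds for $v\equiv1$. When $v(s)$ is lowered from $\ell$, all actions at $s$ are inadmissible, so $(T^Wv)(s)<\ell$. Lowering $v(s)$ to $\ell-\kappa$ cannot increase $T^Wv$, so the claim is preserved at every state.

Let $d=\max_s(U^W(s)-v(s))_+$. Then $U^W=T^WU^W\le T^Wv+\gamma d\le v+\kappa+\gamma d$, which gives $d\le\kappa h$.

Now suppose $x_t$ is a hit. It lies outside $W_t$ and has passed (5) at $v_t$, so

$$Z_{x_t}(v_t)\ge q_{x_t}(v_t)\ge v_t(s_t).$$

Thus $a_t$ is admissible. All earlier actions in its list have been struck and are inadmissible. Hence $(s_t,v_t(s_t),a_t)$ is a leader of the current phase.

Distinct hits involve distinct pairs, so (G4) allows at most $K$ hits per phase. By (G1), every restart has $g_t>\alpha/8$, so (G3) allows at most $J$ phases. There are therefore at most $JK$ hits. By (G5), fewer than $n^*$ pairs outside $P_0$ are played. □

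### 5.2. SOLT is PAC-BAMDP

Give step $k$ a charge $w_k$, the sum of two terms:

- $1$ if $k+1$ is a checkpoint;
- $\sqrt{8L/i}$ if step $k$ is the $i$-th play of a pair outside $P_0$ and $i\le2m$.

A pair outside $P_0$ accounts for at most one restart and $1+\log_2(2m)$ doubling checkpoints. Its charges of the second kind total at most $2\sqrt{8L}\sqrt{2m}=8LM$. By Lemma 5.5,

$$\mathbf 1_{\mathcal G}\sum_kw_k\le9LMN^*.\tag{6}$$

Define

$$f_t=\Pr(\mathcal G^c\mid\mathcal F_t),\qquad C_t=E_t\Big[\mathbf 1_{\mathcal G}\sum_{k\ge t}\gamma^{k-t}w_k\Big].$$

**Lemma 5.6** (Accuracy). *For every $t$,*

$$(1-\gamma)\mathbb V^{\mathbf A_t}(s_t,b_t)\ge v_t(s_t)-2\kappa h-hf_t-C_t.$$

*Proof.* Let $\tau>t$ be the next checkpoint, possibly infinite, and put $d_k=v_k(s_k)-Z_{x_k}(v_k)\le1$. For $t\le k<\tau$ we have $v_k=v_t$ and $\pi_k=\pi_t$. Given $\mu$ and $\mathcal F_k$, the quantity $(1-\gamma)r_k+\gamma v_t(s_{k+1})$ then has mean $v_t(s_k)-d_k$. Telescoping gives

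$$v_t(s_t)=E_t\Big[\sum_{k=t}^{\tau-1}\gamma^{k-t}\big((1-\gamma)r_k+d_k\big)+\gamma^{\tau-t}v_t(s_\tau)\Big],$$

where the last term is zero if $\tau=\infty$.

Under either reading, $\mathbf A_t$ follows $\pi_t$ until $\tau$ and earns nonnegative rewards afterwards. Hence

$$v_t(s_t)-(1-\gamma)\mathbb V^{\mathbf A_t}(s_t,b_t)\le E_t\Big[\sum_{k=t}^{\tau-1}\gamma^{k-t}d_k+\gamma^{\tau-t}\Big].\tag{7}$$

The bracket is always at most $h$, so $\mathcal G^c$ contributes at most $hf_t$.

Now assume $\mathcal G$. The pair $x_k$ passed its test at $v_k$ at the last checkpoint up to time $k$. If its mass was then $n$, (G2) gives $d_k\le2\sqrt{L/n}$. If $x_k\in P_0$, then $n\ge m$ and $d_k\le2\kappa$. Otherwise, let step $k$ be its $i$-th play.

- If $i=1$, then $d_k\le1\le\sqrt{8L}$.
- If $2\le i\le2m$, the doubling rule gives $n\ge i/2$, so $d_k\le\sqrt{8L/i}$.
- If $i>2m$, the doubling rule gives $n\ge m$, so $d_k\le2\kappa$.

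The term $\gamma^{\tau-t}$ is covered by the checkpoint charge at step $\tau-1$. On $\mathcal G$, the bracket in (7) is thus at most $2\kappa h+\sum_{k\ge t}\gamma^{k-t}w_k$. □

*Proof of Theorem 5.1.* The process $f_t$ is a nonnegative martingale. By Doob's inequality and Lemma 5.4,

$$\Pr\big(\sup_tf_t>3\kappa\big)\le\frac{5\beta}{3\kappa}=\frac\delta6.$$

Suppose that (G1) holds and that $f_t\le3\kappa$ for all $t$. After step 1 of the algorithm, either $W_t=P_t$ or $g_t\le\alpha/4$. Consequently,

$$\begin{aligned}(1-\gamma)\mathbb V^*(s_t,b_t)&\le E_t[U^{P_t}(s_t)]+3\kappa h\\&\le E_t[U^{W_t}(s_t)]+\alpha/4+3\kappa h\\&\le v_t(s_t)+f_t+\alpha/4+4\kappa h\\&\le(1-\gamma)\mathbb V^{\mathbf A_t}(s_t,b_t)+C_t+2hf_t+\alpha/4+6\kappa h\\&\le(1-\gamma)\mathbb V^{\mathbf A_t}(s_t,b_t)+C_t+3\alpha/4.\end{aligned}$$

The first line is Lemma 4.2, the third uses Lemma 5.5, and the fourth uses Lemma 5.6. Since $\alpha=(1-\gamma)\epsilon$, a mistake at time $t$ requires $C_t>\alpha/4$.

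If $N^*=0$, then $C_t=0$ by (6) and there are no mistakes. Otherwise let $I_t=\mathbf 1\{C_t>\alpha/4\}$. The tower property and (6) give, for every $t$,

$$E_t\sum_{u\ge t}I_u\le\frac4\alpha E_t\sum_{u\ge t}C_u\le\frac{4h}\alpha\cdot9LMN^*\le\frac32LM^2N^*.$$

By Lemma 5.2, with probability at least $1-\delta/4$,

$$\sum_tI_t\le\lceil3LM^2N^*\rceil\lceil\log_2(4/\delta)\rceil.\tag{8}$$

The caps, (G1), the bound on $f_t$ and (8) fail with total probability at most $\delta/4+\beta+\delta/6+\delta/4<\delta$.

Finally, $J=O(S\ln(M/\delta)/\alpha)$ and $K=O(SML)$, so

$$N^*=O\left(\min\left\{SA,\ \frac{S^2M^2L\ln(M/\delta)}{\alpha}\right\}\right).$$

Substituting $M=O(h^2/\epsilon)$ and $\alpha=\epsilon/h$ in (8) proves the theorem. □

## 6. Examples

### 6.1. A Two-State Problem

The factor $A$ in (2) comes from BOLT's behavior, so a sharper analysis of BOLT cannot remove it.

**Proposition 6.1.** *For all $\gamma\in(0,1)$, $\eta>0$, $H\ge1$ and $A\ge2$, there is a two-state problem with an FDM prior on which BOLT makes at least $A-1$ mistakes for $\epsilon=1/4$, with probability at least $0.99$.*

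*Proof.* The states are $s$, where the agent starts, and $g$. A transition pays $1$ if it starts or ends in $g$. The transition $(s,a_1,s)$ pays $1/2$, and the other loops at $s$ pay $0$.

Let $\zeta=\min\{1/(8h^2),1/(100A)\}$ and $\xi=\zeta\eta/3$. Every pair has prior count $\xi$ on $g$. The count on $s$ is $3(\eta+\xi)$ for $(s,a_1)$ and $\eta/3$ for every other pair.

Until $g$ is entered, each action leads there with predictive probability at most $\zeta$. So with probability at least $0.99$ the agent remains in $s$ for its first $A-1$ steps. At each of these steps, some action $a\ne a_1$ is still unplayed. Boosted toward $g$, it reaches $g$ with probability

$$p=\frac{\xi+\eta}{\xi+4\eta/3}\ge\frac34.$$

No boosted action exceeds $p$, the actions at $g$ attain $p$, and those built on $(s,a_1)$ attain at most $1/4$. By induction from $V_0=0$, BOLT's iterates satisfy $V_i(g)\ge V_i(s)$.

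The unplayed action therefore has at least the continuation value of $a_1$. Its boosted immediate reward is at least $3/4$, against at most $5/8$ for $a_1$. So BOLT does not choose $a_1$.

A policy that begins with an action other than $a_1$ has Bayesian value at most $\gamma h/2+\zeta h^2$. Always playing $a_1$ earns at least $h/2$. The gap is at least $1/2-1/8>1/4$. □

For fixed $\gamma$ and $\delta$, Theorem 5.1 bounds SOLT's mistakes on the same problems by $O(\log^2A)$.

### 6.2. Other Priors and Problems

For the usual flat priors, such as the one with all counts equal to $1$, the polynomial dependence on $S$ disappears as well. The reason is that many states force a large prior mass on each row.

**Corollary 6.2.** *If every prior count is at least $\theta_{\min}$, then with probability at least $1-\delta$ SOLT makes $\tilde O\big(\theta_{\min}^{-2}\epsilon^{-9}(1-\gamma)^{-17}\big)$ mistakes. This bound is polylogarithmic in both $S$ and $A$.*

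*Proof.* If $S\theta_{\min}\ge m$, all pairs lie in $P_0$ and $N^*=0$. Otherwise, substitute $S<LM^2/\theta_{\min}$ in the second term of Theorem 5.1. □

Sometimes the guarantee is needed only at certain states, such as the initial state of an episodic task.

**Corollary 6.3.** *Let $\mathcal S_0\subseteq\mathcal S$ be nonempty, and allow restarts only when $s_t\in\mathcal S_0$. With probability at least $1-\delta$, the number of mistakes at states in $\mathcal S_0$ is $\tilde O\big(|\mathcal S_0|\,S\,\epsilon^{-5}(1-\gamma)^{-9}\big)$.*

*Proof.* In the proof of (G3) we now have $\sum_kI_k\Delta_k\le|\mathcal S_0|$, so $|\mathcal S_0|$ replaces $S$ in $J$. The restart rule is needed in the final chain of inequalities only at the times being counted. □

Araya-López et al. (2012) ask for PAC-BAMDP guarantees beyond FDM priors. Our argument uses the Dirichlet form only for the confidence intervals, which can be replaced.

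**Theorem 6.4.** *For every independent prior whose posterior rows can be sampled, a polynomial-time variant of SOLT satisfies Theorem 5.1 with its bound multiplied by $S$.*

*Proof.* Take $P_0=\emptyset$ and $m=SLM^2$, and let $P_t$ be the set of pairs played before $t$. Let $n_x$ be the number of plays of $x$, truncated at $\lceil2m\rceil$, and let $\hat\mu_x$ be the empirical law of its first $n_x$ outcomes. Use the radius $\sqrt{SL/n_x}$ in (5) and (G2), with an infinite radius when $n_x=0$.

Apply Hoeffding's inequality to each subset of $\mathcal S$. The empirical law of $n$ outcomes is then within $\sqrt{SL/n}$ of $\mu_x$ in total variation, except with probability $2^Se^{-2SL}\le2e^{-2L}$. This controls the backups of all vectors $v$ at once. Hence (G2) fails with probability at most $2SA\lceil2m\rceil e^{-2L}\le\beta$.

Lemmas 4.1, 4.2, 5.3 and 5.5, and the other four parts of Lemma 5.4, use no property of the prior beyond independence and sampling. In Section 5.2, replace $L$ by $SL$ in the charges. This multiplies the bounds (6) and (8) by $S$. □

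## 7. Conclusion

Under independent priors, an efficient agent can stay near the optimal Bayesian policy while playing only $\tilde O(S^2/(\epsilon^3(1-\gamma)^5))$ initially uncertain pairs, however many actions it has. This replaces the linear dependence on $A$ in BOLT's theorem by a polylogarithmic one.

The bound improves on (2) once $A$ exceeds $S/(\epsilon^3(1-\gamma)^5)$, up to logarithms, and has the same order below that point. The saving is in interaction only: SOLT is randomized, reads the prior of every action, and computes more per step than BOLT. We do not claim that the exponents of $\epsilon$ and $1-\gamma$ are optimal. The second factor $S$ comes from restarts, and whether it can be removed when mistakes are counted at every state remains open.
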